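# Computing Flows and Matchings in the Hybrid Network Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The HYBRID model [Augustine et al., SODA '20] describes $n$ computationally unbounded nodes that communicate without bandwidth limit along the edges of a connected graph $G$. In addition, each node may exchange $O(\log n)$ messages of $O(\log n)$ bits per round with arbitrary nodes. Kuhn and Schneider [PODC '20] obtained fast algorithms for distance problems by shrinking $G$ to a small skeleton. Such a skeleton does not preserve flows. For exact maximum flow, the best previous bound we know of is $n^{1/2+o(1)}$ rounds, inherited from the $\sqrt n$ iterations of interior point methods.

We get below $\sqrt n$. If arcs follow the edges of $G$ and capacities and costs are polynomially bounded integers, then maximum flow and minimum cost flow can be solved exactly in $\widetilde O(n^{7/15})$ rounds, and in $\widetilde O(n^{2/5})$ rounds if $G$ has bounded degree. We also compute a maximum cardinality matching of a general graph $G$ in $\widetilde O(n^{1/3})$ rounds. All algorithms are randomized and succeed with high probability.

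The main tool is a counterpart of the skeleton for flows. We summarize a region with $k$ boundary nodes by a smooth convex function of $k$ variables. It behaves like a barrier with parameter $\widetilde O(k)$, however large the region is, and its Hessian is within polylogarithmic factors of a grounded Laplacian.

## 1 Introduction

Many networks offer two ways of communicating. Links between nearby devices carry a lot of data, while a shared infrastructure connects any two devices at a much lower rate. Such a network needs short routes in its local part. It also needs to know how much traffic that part can carry, how to carry it cheaply, and how to assign clients to nearby servers. These are flow and matching problems.

**The Hybrid Network Model.** We work in the HYBRID model of Augustine et al. [4]. The nodes have IDs $1,\dots,n$ and form a connected graph $G=(V,E)$. Rounds are synchronous and local computation is unrestricted. In each round a node may exchange messages of any size with its neighbors (the *local* mode). It may also send and receive $O(\log n)$ messages of $O(\log n)$ bits to and from arbitrary nodes (the *global* mode).

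**Flow Computations in the HYBRID Model.** The guiding question of [4] and of Kuhn and Schneider [17] is how much the combination of the two modes gains. For distances, the local mode shrinks the instance and the global mode solves what remains. This works because a region is described by the distances between its boundary nodes. Flow paths compete for capacity, so pairwise information is no longer enough.

With the local mode alone, even a maximum matching of a cycle takes $\Omega(n)$ rounds. With both modes, one can run the $\widetilde O(\sqrt n)$ iterations of the Lee–Sidford method [18, 25] on the Laplacian solver of [2], which gives $n^{1/2+o(1)}$ rounds for minimum cost flow. We show that the local mode can also reduce the *number* of iterations.

### 1.1 Contributions

Our main result concerns minimum cost circulations, defined in Section 1.3. They include maximum flow, minimum cost flow and maximum weight bipartite matching.

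**Theorem 1.1.** *A minimum cost circulation on $G$ with polynomially bounded integer capacities and costs can be computed exactly in the HYBRID model in $\widetilde O(n^{7/15})$ rounds w.h.p.*

This is polynomially faster than all pairs shortest paths, which takes $\widetilde\Theta(\sqrt n)$ rounds [4, 17].

The key tool is developed in Section 3. We cut $G$ into pieces and replace each piece by a convex function of its boundary potentials. If the pieces have $\nu$ boundary nodes in total, then $\widetilde O(\sqrt\nu)$ iterations suffice, and each solves only a sparse Laplacian system.

In every iteration, the node responsible for a piece must learn the new potentials on its boundary. This may take $\sqrt\nu$ rounds, which would cancel the gain. Section 2 therefore constructs pieces at two scales, depending on how fast neighborhoods grow. Section 4 gives a path following method that consults the two kinds of pieces at different rates. For small degrees, one scale suffices.

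**Theorem 1.2.** *If $G$ has maximum degree $\Delta\le\sqrt n$, the problem of Theorem 1.1 can be solved in $\widetilde O(n^{2/5}\Delta^{1/5})$ rounds w.h.p.*

For unweighted matchings, a piece has a small algebraic summary. We use it in Section 5, where $G$ need not be bipartite.

**Theorem 1.3.** *A maximum cardinality matching of $G$ can be computed in the HYBRID model in $\widetilde O(n^{1/3})$ rounds w.h.p.*

All three results use the unlimited bandwidth of the local mode. We prove no lower bounds and do not claim that the exponents are optimal.

### 1.2 Related Work

**Hybrid Communication Networks.** Kuhn and Schneider [17] introduced token routing through helper sets, which we adopt. Censor-Hillel, Leitersdorf and Polosukhin [9] solve exact single source shortest paths in $\widetilde O(n^{1/3})$ rounds by letting the best connected node collect the skeleton. We use their idea for Theorems 1.2 and 1.3. Further results on distances and approximate cuts appear in [1, 10]. The Laplacian solver of [2] takes $n^{o(1)}$ rounds even if local messages are small.

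**Global Communication Networks.** Minimum cost flow takes $\widetilde O(\sqrt n)$ rounds in the broadcast congested clique [13]. Two parties can solve it with $\widetilde O(n^{3/2})$ bits [8, 15].

**Local Communication Networks.** In CONGEST, minimum cost flow reduces to $\widetilde O(\sqrt n)$ Laplacian systems [25], and maximum matching takes nearly linear time [16].

**Flows and Matchings.** Every $k$-dimensional convex body has a barrier with parameter $O(k)$ [21], but this gives no Laplacian structure. Our function is inspired by the volumetric barrier [24] and the Lewis weight barrier [18]. Unlike those, it measures volume only in the boundary coordinates. Nested dissection [12] uses Schur complements to make iterations cheaper, without reducing their number. Our outer loop resembles proximal path following [23]. The compression of the Tutte matrix in Section 5 follows Bentert, Heeger and Koana [7].

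### 1.3 Preliminaries

**General Definitions.** We assume that $n$ is sufficiently large. A *word* has $O(\log n)$ bits, and $\widetilde O$ hides factors polylogarithmic in $n$. The set of nodes within $d$ hops of $v$ is $B_d(v)$.

We write $|\cdot|$ for the Euclidean and Frobenius norms. For a positive semidefinite matrix $Q$, let $\|h\|_Q=\sqrt{h^\top Qh}$ and $\|z\|_Q^*=\sup\{\langle z,h\rangle:\|h\|_Q\le1\}$. By Cauchy–Schwarz,
$$0\preceq X\preceq cQ\quad\Longrightarrow\quad\|Xh\|_Q^*\le c\|h\|_Q.\tag{1}$$
A matrix is *SDDM* if it is positive definite and is the sum of a weighted Laplacian and a nonnegative diagonal matrix. The Schur complement $Q$ of an SDDM matrix $L$ onto an index set $T$ is again SDDM, and $h^\top Qh=\min\{d^\top Ld:d_T=h\}$. The known results we use are stated in Appendix A.

**Problem Definitions.** In the *minimum cost circulation problem on $G$* we add a virtual root $0$ to $V$. There is at most one arc in each direction along each edge of $G$, and between the root and each node. So there are at most $m:=2n^2$ arcs. Arc $a$ has an integer capacity $b_a\in[1,U]$ and an integer cost $c_a\in[-U,U]$, where $U\le n^{O(1)}$. We seek an integral circulation $0\le f\le b$ minimizing $c^\top f$. Each node knows its incident arcs and must learn their flow values.

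For maximum $s$-$t$ flow, give all arcs cost $0$ and add arcs $(0,s)$ and $(t,0)$ of large capacity and cost $-1$. Supplies and demands become root arcs of very negative cost. For weighted matching with a given bipartition, use unit capacities and negate the weights.

## 2 Decomposition and Token Routing

### 2.1 Computing the Pieces

We use ball growing [3]. Initially all nodes are *live*. Distances always refer to $G$.

> **Algorithm 1: Carve$(t,X)$**
>
> Go through the nodes $\ell\in X$ in any order. If $\ell$ is still live:
> 1. Let $n_d$ be the number of live nodes in $B_d(\ell)$. Find the least $d\ge2t$ with $n_{d+1}\le(1+1/t)n_d$.
> 2. The *core* $K$ consists of the live nodes in $B_d(\ell)$. The *shell* $Z$ consists of the live nodes at distance $d+1$.
> 3. Create a *piece* with *leader* $\ell$ and node set $K\cup Z$. It gets all edges within $K\cup Z$ that have an endpoint in $K$, and the root arcs of $K$.
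> 4. The nodes of $K$ cease to be live.

Our last call always has $X=V$. The cores then partition $V$, and every edge and arc lies in exactly one piece. A *terminal* is a node that lies in some shell, so every node shared by two pieces is a terminal.

Piece $i$ has leader $\ell_i$, node set $V_i=K_i\cup Z_i$, and $k_i$ terminals. Each terminal lies in only one core, so $\sum_ik_i\le2\sum_i|Z_i|$. A piece without terminals is all of $G$, and its leader can solve the problem alone. We therefore assume $k_i\ge1$.

**Lemma 2.1.** *Let $R(t)=2t\lceil\log_2n\rceil$. The pieces created by Carve$(t,X)$ satisfy $|Z_i|\le|K_i|/t$ and $V_i\subseteq B_{R(t)}(\ell_i)$. Their leaders are pairwise more than $2t$ hops apart. The call takes $\widetilde O(t)$ rounds w.h.p.*

*Proof.* Each rejected radius multiplies $n_d$ by more than $1+1/t$, so fewer than $t\lceil\log_2n\rceil$ radii are rejected. The other two properties follow from lines 1 and 4.

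For the implementation we proceed as in [14]. Apply Lemma A.1 with distance $2R(t)$ and handle one color at a time. Clusters of the same color access disjoint sets of nodes, so one node per cluster can simulate the loop for that cluster. ∎

After carving, each leader learns its piece and its terminals by flooding.

### 2.2 Token Routing Protocol

We treat the global mode as a *shared memory*, in which address $a$ is stored by node $1+(a\bmod n)$. A PRAM computation with $\widetilde O(n)$ work and $\widetilde O(1)$ depth on this memory takes $\widetilde O(1)$ rounds, by the standard simulation with a sorting network [5]. In particular, prefix sums assign a block of addresses to each piece.

The next lemma is the token routing scheme of [17], with addresses in place of hash values.

**Lemma 2.2.** *Suppose some nodes want to read or write disjoint blocks among the first $n\Lambda$ addresses. Each has a set of helpers within $\Lambda$ hops and at most $\Lambda$ words per helper. Every node belongs to $O(1)$ helper sets. Then all accesses take $\widetilde O(\Lambda)$ rounds w.h.p.*

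*Proof.* The accesses are distributed evenly to the helpers by flooding. Each access is made in one of $\Lambda$ rounds, chosen independently and uniformly. Every node sends and receives $O(1)$ requests per round in expectation, hence $O(\log n)$ w.h.p. Read requests are answered in the next round, and the answers are flooded back. ∎

In an *exchange* with a family of pieces, each leader $\ell_i$ in the family reads $\widetilde O(k_i)$ words and then writes $\widetilde O(k_i)$ words.

### 2.3 Computing Helper Sets

At a single scale, a piece with many terminals has many helpers.

**Lemma 2.3.** *After a single call Carve$(t,V)$ we have $\sum_ik_i\le2n/t$. Each leader $\ell_i$ can be given $k_it$ helpers within $3R(t)$ hops, such that each node helps at most two leaders.*

*Proof.* Reserve $t$ private nodes of $K_j$ for each node of $Z_j$. Piece $i$ takes the sets reserved for its own shell. For each terminal in its core, it takes one set reserved for that terminal by another piece. ∎

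These helpers are too far away to be used in every iteration. We therefore distinguish two kinds of nodes. A node whose neighborhood grows quickly has many nearby helpers and can lead a large piece. Around any other node there are few nodes, so a piece of moderate radius has few terminals.

**Lemma 2.4.** *Let $g=\lceil n^{1/15}\rceil$. In $\widetilde O(g^7)$ rounds, w.h.p., we can decompose $G$ into slow and fast pieces such that:*

1. *The slow pieces satisfy $\sum k_i\le4g^8$, and an exchange with them takes $\widetilde O(g^3)$ rounds.*
2. *The fast pieces satisfy $\sum k_i\le4g^{12}$, and an exchange with them takes $\widetilde O(g)$ rounds.*

*Proof.* Let $R_0=3R(g^3)$ and $X=\{v:|B_{R_0}(v)|\ge g^5\}$. Run Carve$(g^7,X)$ and then Carve$(g^3,V)$. The shells of the two calls have total size at most $g^8$ and $g^{12}$, respectively. A piece is *fast* if it comes from the second call and has $k_i\le2g^2$. All other pieces are *slow*.

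*Pieces of the first call.* All their terminals lie in shells of the first call, so they contribute at most $2g^8$ to $\sum k_i$. Their leaders use $B_{R_0}(\ell_i)$ as helpers. These balls are disjoint because $R_0\le g^7$, and each has at least $g^5$ nodes. This gives $\widetilde O(g^3)$ words per helper.

*Slow pieces of the second call.* No node of $X$ is live after the first call, so $|B_{R_0}(\ell_i)|<g^5$. If a shell $Z_j$ of the second call meets $V_i$, then $K_j\subseteq B_{R_0}(\ell_i)$. Since cores are disjoint, these shells have total size at most $g^5/g^3=g^2$.

As $k_i>2g^2$, at least half of the terminals of piece $i$ lie in no shell of the second call. They lie in $K_i$ and in a shell of the first call. Hence these pieces also contribute at most $2g^8$. Each has $k_i\le g^5$ and uses $B_{g^3}(\ell_i)$ as helpers. These balls are disjoint, and they have at least $g^3$ nodes because $G$ is connected.

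*Fast pieces.* They contribute at most $2(g^8+g^{12})\le4g^{12}$. They use the disjoint balls $B_g(\ell_i)$, which gives $\widetilde O(g)$ words per helper.

The exchange times follow from Lemma 2.2. ∎

## 3 A Skeleton for Flows

The dual of the circulation problem assigns potentials to nodes, subject to constraints on their differences. We give each node a vector in addition to its potential. The vectors describe an ellipsoid of potential assignments. We penalize ellipsoids that come close to violating a constraint, and we reward the volume of the ellipsoid's projection to the terminals. The reward involves only $k_i$ dimensions, so the total penalty at the optimum is $O(k_i)$.

Fix the parameters
$$N=10nmU^2,\quad\varepsilon=N^{-8},\quad\eta=N^{-6},\quad q=\lceil40\log_2N\rceil,\quad\sigma=100q^2,\quad\kappa=2\sigma .$$
Note that $\kappa=O(\log^2n)$. The barrier weight $\mu$, which we call the *temperature*, always lies in $[N^{-4},N^{14}]$.

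Consider a piece $i$ with terminal set $T$ and $k=|T|$. Introduce an *arc node* $a$ for each of its arcs. Every node or arc node $v$ has a potential $p_v\in\mathbb R$ and a row vector $P_v\in\mathbb R^k$. For the root, both are fixed to zero. The terminal rows of $P$ form a matrix $M$, which we require to be symmetric and positive definite.

An arc $a=(u,v)$ has two *links* $a^-$ and $a^+$. Their slacks
$$s_{a^-}=p_a-p_u+c_a,\qquad s_{a^+}=p_a-p_v$$
must be positive. For a link $j$, let $\chi_j^\top p$ be the linear part of $s_j$, and put
$$w_j=\sqrt{|\chi_j^\top P|^2+\eta^2},\qquad\rho_j=w_j/s_j,\qquad\psi_j=w_j^{q+2}/s_j^q .$$
We define
$$F=\sum_ab_as_{a^+}+\frac\varepsilon2\sum_{v\in V_i}\big(p_v^2+|P_v|^2\big)+\mu\Psi,\qquad\Psi=\sum_j\psi_j-\log\det M,$$
$$\varphi_i(x,\mu)=\min\{F:p_T=x_T\}.$$
Here $x$ assigns a potential to every terminal of $G$. The symbol $\nabla$ denotes derivatives in $x$. Matrices indexed by $T$ are padded with zeros when we add them.

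**Theorem 3.1.** *Each $\varphi_i$ is smooth, and convex in $x$. There are $k_i\times k_i$ SDDM matrices $Q_i(x,\mu)$, determined by the piece, its terminal potentials and $\mu$, with $\varepsilon I\preceq Q_i\preceq N^{O(1)}I$ and the following property.*

*Take any family of pieces with $\sum k_i\le\nu$, and let $\Phi=\sum\varphi_i$ and $Q=\sum Q_i(x,\mu)$. Let $x'=x+h$ and $\mu'=\mu\exp(-\theta)$ with $\theta\ge0$, and suppose that*
$$\lambda:=\kappa\big(\|h\|_Q/\sqrt\mu+\theta\sqrt\nu\big)\le1/10 .$$
*Then:*

- *(a) $\exp(-4\lambda)Q\preceq\sum Q_i(x',\mu')\preceq\exp(4\lambda)Q$.*
- *(b) $Q/(2\kappa)\preceq\nabla^2\Phi(x',\mu')\preceq2\kappa Q$.*
- *(c) $\|\nabla\Phi(x',\mu')-\nabla\Phi(x',\mu)\|_Q^*\le2\kappa\theta\sqrt{\nu\mu}$.*

### 3.1 Properties of the Minimizer

Let $\zeta=(d,D)$ be a direction in the variables $(p,P)$, with $D_T$ symmetric. In this subsection, primes denote derivatives along $\zeta$. The exponents in $\psi_j$ are chosen so that its curvature in $p$ and in $P$ nearly agree when $\rho_j$ is close to $1$.

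**Lemma 3.2.** *Let $\mathcal E_j=\rho_j^q|\chi_j^\top D|^2+\rho_j^{q+2}(\chi_j^\top d)^2$. Then*
$$\mathcal E_j/3\le\psi_j''\le2(q+1)^2\mathcal E_j,\qquad(\psi_j')^2\le6(q+2)^2\psi_j\psi_j''.$$

*Proof.* Let $\alpha=w_j'/w_j$, $\beta=s_j'/s_j$ and $\omega=|\chi_j^\top D|/w_j\ge|\alpha|$. Then $\mathcal E_j=\psi_j(\omega^2+\beta^2)$ and $\psi_j'=\psi_j((q+2)\alpha-q\beta)$. Moreover,
$$\psi_j''/\psi_j=(q+2)(\omega^2-\alpha^2)+\big[(q+1)(q+2)\alpha^2-2q(q+2)\alpha\beta+q(q+1)\beta^2\big].$$
The form in brackets has trace $2(q+1)^2$ and determinant $q(q+2)$. Its eigenvalues therefore lie in $[1/3,2(q+1)^2]$, which gives the first claim. The second follows from $(\psi_j')^2\le2(q+2)^2\psi_j\mathcal E_j$. ∎

By this lemma and the $\varepsilon$-term, $F$ has a positive definite Hessian. Its sublevel sets are compact. Indeed, $\frac\varepsilon4|M|^2-\mu\log\det M$ is bounded below and the rest of $F$ is a sum of nonnegative terms. A bound on $F$ thus bounds the variables of $V_i$, then each $p_a$, and then each $P_a$. It also keeps the slacks and $\det M$ away from zero.

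Hence the minimizer defining $\varphi_i$ is unique, and it depends smoothly on $(x,\mu)$ by the implicit function theorem. At the minimizer, put
$$y_j=\mu q\psi_j/s_j=\mu q\rho_j^{q+1}w_j,\qquad f_a=y_{a^-},\qquad L=\varepsilon I_{V_i}+\mu(q+2)\sum_j\rho_j^q\chi_j\chi_j^\top .$$
Here $I_{V_i}$ is the identity on $V_i$ and zero on arc nodes. The matrix $L$ is SDDM. We define $Q_i$ as its Schur complement onto $T$.

**Lemma 3.3.** *The minimizer has the following properties.*

1. *$y_{a^-}+y_{a^+}=b_a$. In particular, $0<f_a<b_a$.*
2. *For $v\in V_i$, the net outflow of $f$ within the piece plus $\varepsilon p_v$ equals $\partial\varphi_i/\partial x_v$ if $v\in T$, and $0$ otherwise.*
3. *$Q_i=\mu M^{-2}$.*
4. *$\sum_j\psi_j\le2k$.*
5. *All links have $\rho_j\le2$, and every arc has a link with $\rho_j\ge1/2$.*

*Proof.* Claims 1 and 2 follow by differentiating $F$ in $p_a$ and $p_v$.

Apart from the determinant term, the gradient of $F$ in $P$ is $LP$. Its non-terminal rows vanish, so its terminal rows are $Q_iM$. Stationarity under symmetric changes of $M$ gives $Q_iM+MQ_i=2\mu M^{-1}$. As $M\succ0$, the only solution is $Q_i=\mu M^{-2}$. This is claim 3.

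Consequently $\operatorname{tr}(P^\top LP)=\operatorname{tr}(MQ_iM)=\mu k$, and so $\sum_j\rho_j^q|\chi_j^\top P|^2\le k$. The remaining part of $\psi_j$ is $\rho_j^q\eta^2$. It is at most $\eta^2$ if $\rho_j\le1$, and at most $\eta y_j/\mu\le U/N^2$ otherwise. These parts sum to at most $1$, which gives claim 4.

If $\rho_j>2$, then $y_j\ge\mu2^q\eta>U$, contradicting claim 1. If $\rho_j<1/2$, then
$$y_j=\mu q\rho_j^{q/2+1}\sqrt{\psi_j}\le N^{14}qN^{-20}\sqrt{2n}<1/2.$$
By claim 1, this cannot hold for both links of an arc. ∎

Since $L\succeq\varepsilon I_{V_i}$ and $\rho_j\le2$, we have $\varepsilon I\preceq Q_i\preceq N^{O(1)}I$. Write $\|\zeta\|^2=F''$ for the Hessian norm at the minimizer.

**Lemma 3.4.** *Every direction $\zeta=(d,D)$ satisfies*
$$\|d_T\|_{Q_i}^2+\mu|M^{-1}D_T|^2\le\sigma\|\zeta\|^2,\tag{2}$$
$$\|(d,0)\|^2\le\sigma\,d^\top Ld,\tag{3}$$
$$|\mu\Psi'|\le\sqrt{\sigma k\mu}\,\|\zeta\|.\tag{4}$$

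*Proof.* Let $\hat L=\varepsilon I_{V_i}+\mu\sum_j\rho_j^{q+2}\chi_j\chi_j^\top$. Then $\hat L\preceq L$, because $\rho_j^2\le4\le q+2$. With Lemma 3.2 this gives (3).

Next we bound $L$ by $\hat L$. Let $j$ be a link of $a=(u,v)$ with $\rho_j<1/2$, and let $l$ be the other link of $a$. Then $\rho_j^q\le2^{-q}\le\rho_l^q$, so
$$\rho_j^q(\chi_j^\top d)^2\le3\rho_l^q(\chi_l^\top d)^2+3\cdot2^{-q}(d_u^2+d_v^2).$$
Since $3\mu(q+2)m2^{-q}\le\varepsilon$, summing yields
$$d^\top Ld\le2\varepsilon|d_{V_i}|^2+4\mu(q+2)\sum_{\rho_l\ge1/2}\rho_l^q(\chi_l^\top d)^2\le16(q+2)\,d^\top\hat Ld .$$
Lemma 3.2 and the convexity of $-\log\det$ now give
$$48(q+2)\|\zeta\|^2\ge d^\top Ld+\operatorname{tr}(D^\top LD).$$
Passing to the Schur complement $Q_i=\mu M^{-2}$ proves (2).

Finally, $\delta_M=-\log\det M$ satisfies $(\delta_M')^2\le k\delta_M''$. By Cauchy–Schwarz and Lemmas 3.2 and 3.3,
$$(\Psi')^2\le\big(12(q+2)^2k+k\big)\Psi''\le\sigma k\|\zeta\|^2/\mu,$$
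which is (4). ∎

### 3.2 Proof of Theorem 3.1

We first treat one piece. Let $\tau=\log\mu$. Let $\zeta_h$ be the derivative of the minimizer when $x$ moves in direction $h$, and let $\zeta_\tau$ be its derivative in $\tau$.

*The Hessian.* Since $\varphi_i$ is a partial minimum of $F$,
$$h^\top\nabla^2\varphi_i\,h=\|\zeta_h\|^2=\min\{\|\zeta\|^2:d_T=h_T\}.$$
Thus (2) and (3) give
$$Q_i/\sigma\preceq\nabla^2\varphi_i\preceq\sigma Q_i.\tag{5}$$

*Dependence on the temperature.* We have $\partial_\tau\varphi_i=\mu\Psi$, evaluated at the minimizer. Differentiate this along $h$ and apply (4) to $\zeta_h$. This gives
$$|\langle\partial_\tau\nabla\varphi_i,h\rangle|\le\sigma\sqrt{k\mu}\,\|h\|_{Q_i}.\tag{6}$$
Differentiating the stationarity conditions in $\tau$ and pairing with $\zeta_\tau$ gives $\|\zeta_\tau\|^2=-\mu\Psi'$, where the derivative is along $\zeta_\tau$. By (4), $\|\zeta_\tau\|\le\sqrt{\sigma k\mu}$.

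*Stability of $Q_i$.* Move $(x,\tau)$ with velocity $(h,-\theta)$ for one unit of time. By (2) and the bounds on $\zeta_h$ and $\zeta_\tau$,
$$|M^{-1}\dot M|\le\sigma\big(\|h\|_{Q_i}/\sqrt\mu+\theta\sqrt k\big).$$
For a fixed vector $v\ne0$ on $T$ we have $\|v\|_{Q_i}=\sqrt\mu\,|M^{-1}v|$, and $M^{-1}v$ has derivative $-M^{-1}\dot MM^{-1}v$. So $\log\|v\|_{Q_i}$ changes at rate at most $\kappa(\|h\|_{Q_i}/\sqrt\mu+\theta\sqrt k)$, evaluated at the current point.

This rate is at most $2\lambda$ as long as $\|h\|_{Q_i}/\sqrt\mu$ has not doubled. Taking $v=h_T$ and using $\lambda\le1/10$ shows that it never doubles. This proves (a) for one piece, along the whole segment.

Summing over the family gives (a), and (5) then gives (b). For (c), integrate (6) over $\tau$ at the point $x'$, using (a) and $\sum_i\sqrt{k_i}\|v\|_{Q_i}\le\sqrt\nu\|v\|_Q$. ∎

## 4 Minimum Cost Flow

We now turn the skeleton into an algorithm. The following theorem applies to any decomposition from Section 2.1 whose leaders know their pieces.

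**Theorem 4.1.** *Let $J\ge1$ be an integer and let $1\le\nu\le n/J^2$. Suppose the pieces are divided into slow ones with $\sum k_i\le\nu$ and fast ones with $\sum k_i\le\nu J^2$. Suppose exchanges with them take at most $\Lambda_s\ge1$ and $\Lambda_f\ge1$ rounds, respectively. Then the leaders can compute a minimum cost circulation in $\widetilde O(\sqrt\nu(\Lambda_s+J\Lambda_f))$ rounds w.h.p.*

### 4.1 Path Following at Two Rates

We keep $x$ close to the minimizer of $\sum_i\varphi_i$ while lowering the temperature. Slow pieces have temperature $\mu$ and fast pieces have temperature $\mu/J^2$. Let $\Phi_s,Q_s$ and $\Phi_f,Q_f$ be the corresponding sums from Theorem 3.1.

We consult the slow leaders only once per *epoch*. In between, we maintain an estimate $z$ of $\nabla\Phi_s$ by means of a quadratic model. The error of this estimate is corrected in $J$ small portions, so that the fast pieces can follow.

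The vectors $x$ and $z$ are kept in shared memory, and $z$ is supported on the terminals of slow pieces. Let $\delta=\kappa^{-6}$. In an exchange, a leader reads its part of $x$. It writes $\nabla\varphi_i$ and an SDDM matrix $\tilde Q_i$ with $\widetilde O(k_i)$ nonzero entries and $Q_i\preceq\tilde Q_i\preceq(1+\delta)Q_i$ (Lemma A.2). The sums of these matrices are $\tilde Q_s$ and $\tilde Q_f$.

> **Algorithm 2: Epoch$(\theta)$**
>
> 1. Exchange with the slow leaders. Set $C\gets2\kappa\tilde Q_s$ and $e\gets\nabla\Phi_s-z$.
> 2. Repeat the following *step* $J$ times:
>    - (i) Exchange with the fast leaders. Set $S\gets2\kappa\tilde Q_f+C$.
>    - (ii) Set $\mu\gets\mu\exp(-\theta/J)$ and $z\gets z+e/J$.
>    - (iii) Repeat $\kappa^3$ times: exchange with the fast leaders, compute $h\gets-S^{-1}(\nabla\Phi_f+z)$, and set $x\gets x+h$ and $z\gets z+Ch$.

We call the state *$\gamma$-centered* if
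$$\|\nabla\Phi_s-z\|_{Q_s}^*\le\gamma\sqrt\mu\qquad\text{and}\qquad\|\nabla\Phi_f+z\|_{Q_f+Q_s}^*\le\delta\gamma\sqrt\mu/J .$$

**Lemma 4.2.** *Let $\gamma\le\delta$ and $0\le\theta\le\delta\gamma/\sqrt\nu$. Epoch$(\theta)$ turns a $\gamma$-centered state into a $(1-\frac1{16\kappa^2})\gamma$-centered one.*

*Proof.* Let $\mu_0$ be the initial temperature and $\Gamma=\gamma\sqrt{\mu_0}$. Throughout the epoch, $\mu\ge\mu_0/2$. We call $r=\nabla\Phi_f+z$ the *residual*.

*The residual stays small.* We show by induction that $\|r\|_S^*\le\delta\Gamma/J$ after line (i) of each step. For the first step this follows from $S\succeq Q_f+Q_s$.

Consider a step, and let $Q_f$ refer to its start. Line (ii) changes $r$ to $r_0=r+\xi+e/J$, where $\xi$ is the change of $\nabla\Phi_f$. Theorem 3.1(c), applied with $\nu J^2$, $\mu/J^2$ and $\theta/J$, gives $\|\xi\|_S^*\le2\kappa\delta\Gamma/J$. Hence $\|r_0\|_S^*\le2\Gamma/J$.

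Consider the points within $S$-distance $16\kappa^2\Gamma/J$ of the start of the step. For these points the fast family has $\lambda\le33\kappa^3\delta\le1/10$. By Theorem 3.1(b), every average $H$ of Hessians of $\Phi_f$ over such points satisfies
$$S/(8\kappa^2)\preceq H+C\preceq S.\tag{7}$$

An iteration of line (iii) with residual $r_l$ moves $x$ by $\|r_l\|_S^*$ in the $S$-norm. It produces the residual $r_{l+1}=(S-H-C)S^{-1}r_l$, where $H$ is the average Hessian along the move. By (1) and (7), the norm shrinks by a factor $1-1/(8\kappa^2)$. By induction, the moves sum to at most $16\kappa^2\Gamma/J$, so (7) remains applicable.

The final residual $r'$ satisfies $\|r'\|_S^*\le\delta^2\Gamma/J$. By Theorem 3.1(a), the matrix $S$ of the next step is at least a quarter of the current one. This completes the induction over the steps.

*The displacement.* Let $h$ now denote the total move of the step. Then $r'-r_0=(H+C)h$, where $H$ is the average Hessian along $h$. Therefore
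$$h=-(H+C)^{-1}e/J+(H+C)^{-1}(r'-r-\xi).$$
The vector $v=(H+C)^{-1}e$ satisfies $\|v\|_C^2\le\langle e,v\rangle$, and so $\|v\|_C\le\|e\|_C^*\le\Gamma/\sqrt{2\kappa}$. By (7), the second term has $C$-norm at most $\sqrt8\,\kappa\|r'-r-\xi\|_S^*\le9\kappa^2\delta\Gamma/J$. Summing over the steps, the total move $\bar h$ of the epoch satisfies
$$\|\bar h\|_C\le\Gamma/\sqrt{2\kappa}+9\kappa^2\delta\Gamma.\tag{8}$$

*The estimate improves.* Let $x$ and $Q_s$ refer to the start of the epoch. By (8), Theorem 3.1 applies to the slow family with $\lambda\le2\kappa\delta$. At the end of the epoch, $z=\nabla\Phi_s(x,\mu_0)+C\bar h$. The new error is therefore
$$e'=(H_s-C)\bar h+\xi_s,$$
where $C/(8\kappa^2)\preceq H_s\preceq C$ and $\|\xi_s\|_{Q_s}^*\le2\kappa\delta\Gamma$. Using (1), (8) and $C\preceq2\kappa(1+\delta)Q_s$, we obtain
$$\|e'\|_{Q_s}^*\le\Big(1-\frac1{8\kappa^2}+O(\kappa^3\delta)\Big)\Gamma .$$
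Passing to the new $Q_s$ and the new $\mu$ costs a factor $1+O(\kappa\delta)$. Since $\delta=\kappa^{-6}$, the first condition for centeredness follows.

The last matrix $S$ is at most $8\kappa$ times the new $Q_f+Q_s$. The final residual thus has norm at most $\sqrt{8\kappa}\,\delta^2\Gamma/J$, which gives the second condition. ∎

**Precision.** We only use $\gamma\ge N^{-O(1)}$. On their supports, all norms above are within a factor $N^{O(1)}$ of the Euclidean norm. We therefore compute gradients, solutions and updates with absolute error $N^{-c}$, for a large constant $c$. These errors enter the identities of the proof additively and are absorbed by the slack in its inequalities. They do not accumulate over epochs, because centeredness refers to the true gradients.

The weights of $\tilde Q_i$ are rounded up to the same precision, after applying Lemma A.2 with $\delta/2$. All stored numbers are polynomially bounded and fit into a word.

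### 4.2 Proof of Theorem 4.1

*A unique optimum.* We first perturb the costs as in [11]. Let $W=mUn^{c'}$ for a constant $c'$. Replace $c_a$ by $(mUW+1)c_a+\pi_a$, where the $\pi_a$ are independent and uniform in $\{1,\dots,W\}$. An integral optimum for the new costs is optimal for the old ones.

As a function of one $\pi_a$, the optimal cost is concave and piecewise linear, with integer slopes in $[0,U]$. It has at most $U$ breakpoints, and away from them all optima agree on $a$. So the optimum $f^*$ is unique with probability at least $1-n^{-c'}$. We enlarge $U$ to bound the new costs, and define the parameters of Section 3 accordingly.

*Following the path.* Start with $\mu=N^{14}$, $x=0$ and $z=\nabla\Phi_s$. By Lemma 3.3, $|\nabla\Phi_f+z|\le2mU\le N$. Since $Q_f+Q_s\succeq\varepsilon I$, the dual norm of this vector is at most $N^5\le\delta^2\sqrt\mu/J$. The state is therefore $\delta$-centered.

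Run epochs with $\theta=\delta^2/\sqrt\nu$ until $\mu\in[N^{-3},2N^{-3}]$. Then run $O(\kappa^2\log N)$ epochs with $\theta=0$. By Lemma 4.2, we end with
$$|\nabla\Phi_f+\nabla\Phi_s|\le\varepsilon .$$
There are $\widetilde O(\sqrt\nu)$ epochs. Each uses one slow exchange, $\widetilde O(J)$ fast exchanges and $\widetilde O(J)$ SDDM systems. These systems have $\widetilde O(n)$ nonzero entries and polynomial condition number. By Lemma A.3 and Section 2.2, each takes $\widetilde O(1)$ rounds. This gives the claimed time.

*Rounding.* Each leader computes the values $f_a$ of its piece at the final $x$ and rounds them to the nearest integer. We show that the result is $f^*$.

The potentials $p$ of the pieces agree on shared nodes. Let $m_v$ be the number of pieces containing $v$, so that $\sum_vm_v\le3n$. Let $o_v$ be the net outflow of $f$ at $v\in V$. By Lemma 3.3, the vector with entries $o_v+\varepsilon m_vp_v$ has norm at most $\varepsilon$. With $Y=\varepsilon\sum_vm_vp_v^2$, this implies
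$$\langle o,p\rangle\le\varepsilon|p|-Y\le(\varepsilon-Y)/2 .$$

For $a=(u,v)$ we have $c_a=s_{a^-}-s_{a^+}+p_u-p_v$. Hence
$$c^\top f^*\ge-\sum_ab_as_{a^+},\qquad c^\top f=\sum_jy_js_j-\sum_ab_as_{a^+}+\langle o,p\rangle .$$
By Lemma 3.3, each of the two classes of pieces contributes at most $2q\nu\mu$ to $\sum_jy_js_j$, so this sum is at most $N^{-2}$. Together,
$$c^\top f+Y/2\le c^\top f^*+2N^{-2}.$$
Since $c^\top f^*\le0$ and $c^\top f\ge-mU^2$, we get $Y\le N$. By Cauchy–Schwarz,
$$\sum_v|o_v|\le\varepsilon\sqrt n+\sqrt{3n\varepsilon Y}\le2N^{-3}.$$

Decompose $f$ into paths and cycles and drop the paths. This changes each arc by at most $2N^{-3}$ and leaves a feasible circulation of cost at most $c^\top f^*+3N^{-2}$. That circulation is a convex combination of integral circulations. Each of these other than $f^*$ costs at least $c^\top f^*+1$, so their total weight is at most $3N^{-2}$. Thus $|f_a-f_a^*|\le3UN^{-2}+2N^{-3}<1/2$ for every arc. ∎

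### 4.3 Implied Results for Flows

*Proof of Theorem 1.1.* Use Lemma 2.4 and apply Theorem 4.1 with $\nu=4g^8$ and $J=g^2$. This takes
$$\widetilde O\big(g^4(g^3+g^2\cdot g)\big)=\widetilde O(g^7)$$
rounds. Computing the pieces and flooding the result also take $\widetilde O(g^7)=\widetilde O(n^{7/15})$ rounds. ∎

*Proof of Theorem 1.2.* Let $t=\lceil n^{2/5}\Delta^{1/5}\rceil$ and $\Lambda=\lceil\sqrt{n\Delta}/t\rceil$. Both $\Delta$ and $\Lambda$ are at most $t$. Run Carve$(t,V)$ and compute $k=\max_ik_i$.

If $k\le\Lambda^2$, the disjoint helper sets $B_\Lambda(\ell_i)$ allow an exchange in $\widetilde O(\Lambda)$ rounds. Declare all pieces slow and apply Theorem 4.1 with $\nu=2n/t$ and $J=1$. This takes $\widetilde O(\Lambda\sqrt{n/t})=\widetilde O(t)$ rounds.

Otherwise, by Lemma 2.3, some leader has $kt\ge n\Delta/t$ helpers. Every node writes its $O(\Delta)$ arcs to shared memory. This leader reads them all, solves the instance and writes back the flow values. By Lemma 2.2, this takes $\widetilde O(t)$ rounds. ∎

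## 5 Maximum Matching

A matching uses each terminal in at most one piece. It therefore suffices to choose the right *owner* for every terminal, after which the pieces are independent. We compress each piece to $O(k_i^2)$ words and let the leader with the most terminals make this choice.

Run Carve$(t,V)$ with $t=\lceil n^{1/3}\rceil$, and fix a prime field of sufficiently large polynomial size. Leader $\ell_i$ forms the random Tutte matrix $A_i$ of its piece (Lemma A.4). For any set of terminals that piece $i$ is forbidden to use, let $\Pi_i$ be the diagonal projection that zeroes them. Then $\sum_i\Pi_iA_i\Pi_i$ is the random Tutte matrix of the graph of permitted edges.

**Lemma 5.1.** *Leader $\ell_i$ can compute a number $r_i$ and a matrix $A_i'$, indexed by its terminals and at most $k_i$ private indices, such that for all choices of forbidden terminals*
$$\operatorname{rank}\sum_i\Pi_iA_i\Pi_i=\sum_ir_i+\operatorname{rank}\sum_i\Pi_iA_i'\Pi_i .$$

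*Proof.* Call the non-terminals of the piece *inner* indices. We use only one kind of operation: add a multiple of an inner row to another row, and do the same for the columns.

Choose a row basis of the inner block of $A_i$, and let $r_i$ be its size. By skew-symmetry, the corresponding principal submatrix is nonsingular. Use it to clear its rows and columns outside this submatrix. The rest of the inner block is then zero, so the remaining inner rows are supported on the $k_i$ terminals. Reduce them to at most $k_i$ nonzero rows. Dropping the nonsingular block and the zero inner rows and columns leaves $A_i'$.

No other piece contributes to an inner row or column of piece $i$. An operation whose target is permitted commutes with $\Pi_i$, so it can be applied to the whole sum without changing its rank. An operation whose target is forbidden does not change $\Pi_iA_i\Pi_i$. The formula follows. ∎

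*Proof of Theorem 1.3.* Each leader writes $A_i'$ and the IDs of its terminals to shared memory. A leader with the largest number $k$ of terminals reads everything. The total size is $O(\sum_ik_i^2)=O(kn/t)=O(nt)$ words. With the helpers of Lemma 2.3, writing and reading cost $O(n/t^2)=O(t)$ words per helper. By Lemma 2.2, both take $\widetilde O(t)$ rounds.

This leader processes the terminals one by one. For each terminal it tries the pieces containing it, in a fixed order, as sole owner. It keeps the first choice that does not lower the rank, which it can test by Lemma 5.1.

Suppose each test returned twice the true matching number. Then a suitable owner would always exist, and the matching number would never drop. That ideal run is a fixed sequence of at most $2n+1$ tests. By Lemma A.4 and a union bound, the actual run agrees with it w.h.p.

The owners are sent back in $\widetilde O(t)$ rounds. The permitted edges of different pieces now share no node. Each leader computes a maximum matching of its permitted edges and floods it. The union is a maximum matching of $G$. ∎

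## A Known Tools

**Lemma A.1** ([19], applied to a power of $G$). *For every $d\ge1$, in $\widetilde O(d)$ rounds of local communication one can w.h.p. partition $V$ into clusters and color them with $O(\log n)$ colors, with the following properties. Nodes of one cluster are within $O(d\log n)$ hops of each other. Distinct clusters of the same color are more than $d$ hops apart.*

**Lemma A.2** ([6], applied to the Laplacian part). *For every $k\times k$ SDDM matrix $Q$ and every $\delta\in(0,1)$, there is an SDDM matrix $\tilde Q$ with $O(k/\delta^2)$ nonzero entries and $Q\preceq\tilde Q\preceq(1+\delta)Q$.*

**Lemma A.3** ([22], Theorem 1.2). *Let $S$ be an SDDM matrix with $\widetilde O(n)$ nonzero entries and condition number $n^{O(1)}$. For every constant $c$, a system in $S$ can be solved to relative error $n^{-c}$ in the $S$-norm with $\widetilde O(n)$ work and $\widetilde O(1)$ depth, with probability at least $1/2$.*

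Checking the residual and repeating gives success w.h.p. As is customary for polynomially bounded inputs, we run the solver on numbers of $\widetilde O(1)$ bits.

**Lemma A.4** ([20]). *The random Tutte matrix of a graph on at most $n$ nodes is the skew-symmetric matrix with an independent uniform element of $\mathbb F_p$ for each edge, and zeros elsewhere. For an odd prime $p$, its rank is twice the size of a maximum matching with probability at least $1-n/p$.*
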